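# Convex Extensions by Sequences without Sequential Compactness: a Consistent Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the extension of a function by weak\* sequential limits with its weak\* lower semi-continuous hull. We prove that it is consistent with ZFC that the two coincide for every convex function on a bounded convex subset of $C(K)^*$, where $K$ is an infinite compact space whose convergent sequences are all eventually constant. For this $K$, every point in the weak\* closure of a bounded set of measures is the statistical limit of a sequence from that set. It follows that ZFC does not decide whether Efremov's property implies weak\* sequential compactness of the dual ball. The example also gives a consistent negative answer, with a countably tight dual ball, to a question of Martínez-Cervantes and Poveda.

**Keywords:** convex function, sequential extension, Efremov's property, sequential compactness, forcing.

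**AMS Classification:** 46A50, 46B26, 03E35, 54D55.

## 1 Sequential extensions in dual spaces

Let $X$ be a real Banach space. Its dual $X^*$ always carries the weak\* topology. Given a nonempty set $C\subset X^*$ and a function $f:C\to\mathbb R$, we follow Barbet [2] and put
$$\widehat f(x)=\inf\{\liminf f(x_n):\ x_n\in C,\ x_n\to x\},\qquad \widehat C=\{\widehat f<+\infty\},$$
where $\inf\emptyset=+\infty$. We denote by $\overline f$ the greatest lower semi-continuous (l.s.c.) function from $X^*$ to $[-\infty,+\infty]$ which is at most $f$ on $C$. Clearly $\overline f\le\widehat f$.

For a sequentially l.s.c. function $f$, Barbet derives the lower semi-continuity of $\widehat f$ on $\widehat C$ from first countability, and the existence of a minimizer from relative sequential compactness [2, Propositions 5 and 7]. We want to know whether the process can succeed for *all* convex functions on bounded sets when the dual ball is not even sequentially compact.

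The space $X$ has *Efremov's property* $(\mathcal E)$ if each point in the closure of a bounded convex subset of $X^*$ is the limit of a sequence from that subset [14]. It has the weaker property $(\mathcal E')$ if sequentially closed bounded convex subsets of $X^*$ are closed [12]. A topological space is *sequential* if its sequentially closed subsets are closed. It is *countably tight* if each point in the closure of a set is in the closure of a countable subset of that set.

**Proposition 1** *(i) $X$ has $(\mathcal E)$ iff $\widehat f=\overline f$ for every convex function $f$ on a bounded convex set $C\subset X^*$. In that case the equality also holds for quasi-convex $f$, and $\widehat f$ attains the value $\inf_C f$.*

*(ii) The ball $B_{X^*}$ is sequentially compact iff $\widehat f$ has a minimizer for every function $f$ on a bounded set.*

Proof. (i) Assume $(\mathcal E)$ and let $f$ be quasi-convex. If $\overline f(x)<a$, then $x$ is in the closure of the convex set $\{f<a\}$, so $\widehat f(x)\le a$. Thus $\widehat f=\overline f$, and this function attains its infimum $\inf_Cf$ on the compact closure of $C$. For the converse take $f=0$.

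(ii) The limit of a convergent minimizing sequence minimizes $\widehat f$. Conversely, if a bounded sequence of distinct points $x_n$ has no convergent subsequence, put $f(x_n)=1/n$. Then $\widehat f$ has no minimizer. □

Let $\mathfrak t$ be the least length of an almost decreasing transfinite sequence of infinite subsets of $\mathbb N$ with no infinite pseudo-intersection. The classical Čech–Pospíšil argument (see [4]) shows that the example we seek cannot be constructed in ZFC alone.

**Proposition 2** *Assume $2^{\aleph_0}<2^{\mathfrak t}$, as is the case under the continuum hypothesis (CH) or Martin's axiom. If $X$ has $(\mathcal E')$, then $B_{X^*}$ is sequentially compact.*

Proof. Suppose that a bounded sequence $(x_n)$ has no convergent subsequence. Starting from its convex hull and iterating the sequential closure $\omega_1$ times, we obtain a sequentially closed bounded convex set of cardinality at most $2^{\aleph_0}$. By $(\mathcal E')$, this set contains all cluster points of $(x_n)$.

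Every infinite $N\subset\mathbb N$ has two infinite subsets along which $x_n(u)$ has different limits for some $u\in X$. So there are infinite sets $N_s$, $s\in 2^{<\mathfrak t}$, almost decreasing along branches, such that the subsequences indexed by $N_{s0}$ and $N_{s1}$ have no common cluster point. By compactness, the branches give $2^{\mathfrak t}$ distinct cluster points, a contradiction. □

Under CH, Avilés, Martínez-Cervantes and Rodríguez [1] used arithmetic means to obtain a space with $(\mathcal E)$ in whose dual some bounded set has a sequential closure smaller than its closure. The dual ball of that space is nevertheless sequential [12], hence sequentially compact. Martínez-Cervantes and Poveda [13] proved that under $(\mathcal E')$ every bounded sequence in $X^*$ has a convergent convex block subsequence. They also proved that, under the Proper Forcing Axiom, $(\mathcal E')$ makes $B_{X^*}$ sequential, and they asked whether this is always so [13, Question 11(1)].

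We shall obtain, in a forcing extension, a space with $(\mathcal E)$ whose dual ball contains an infinite compact set without nontrivial convergent sequences. Sections 2 and 3 reduce this to three combinatorial conditions. Section 4 proves that these conditions are consistent, and Section 5 states the conclusions.

## 2 A compact space of branches

The following spaces are a concrete form of the Stone spaces of Koszmider's $T$-algebras [8]. The idea of destroying convergent sequences by splitting one point at a time goes back to Fedorchuk [6].

A *node* is a function $t:\alpha\to\{0,1\}$ with $|t|:=\alpha<\omega_1$. A *branch* is a function $x:\omega_1\to\{0,1\}$, and $K$ is the set of all branches. If $y$ is a branch and $x$ is a node or a branch, $\Delta(x,y)$ is the first ordinal where they differ. We put $\Delta(x,y)=|x|$ if $x\subset y$.

A *colouring* assigns to each node $t$ a function $c_t:|t|\to\{0,1\}$. For a node or branch $x$ and $\alpha<|x|$, let
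$$W^x_\alpha=\{\alpha\}\cup\{\beta<\alpha:\ c_{x|\alpha}(\beta)\ne x(\alpha)\}.$$
Let $R_x$ be the ring of sets generated by these sets. It depends only on $x$ and the colours of the proper initial segments of $x$, and it is countable when $x$ is a node.

Each member of $R_x$ is covered by finitely many sets $W_\alpha^x$, and each finite subset of $|x|$ is contained in a member of $R_x$. Moreover:

$(*)$ if $\alpha<|x|$ and $F$ is a finite set of ordinals omitting $\alpha$, some member of $R_x$ contains $\alpha$ and misses $F$.

Indeed, remove from $W^x_\alpha$ the sets $W^x_\beta$ with $\beta\in F\cap\alpha$.

The colouring is *coherent* if $A\cap c_t^{-1}(1)\in R_t$ for every node $t$ and every $A\in R_t$. Given a coherent colouring, we equip $K$ with the topology generated by the functions
$$h_t(y)=\begin{cases}y(|t|)&\text{if }t\subset y,\\ c_t(\Delta(t,y))&\text{otherwise.}\end{cases}$$
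For $x\in K$ and $A\in R_x$ we put $U(x,A)=\{y\in K:\Delta(x,y)\notin A\}$.

**Proposition 3** *$K$ is a zero-dimensional compact Hausdorff space. The sets $U(x,A)$, $A\in R_x$, form a base of clopen neighbourhoods of $x$.*

Proof. The functions $h_t$ separate points. For a node or branch $x$ and $\alpha<|x|$, the definitions give
$$\Delta(x,y)\in W^x_\alpha\iff h_{x|\alpha}(y)\ne x(\alpha).\tag{1}$$
Hence the sets $U(x,A)$ are clopen.

By coherence, $A\cap W^x_\alpha\in R_{x|\alpha}$ for $A\in R_{x|\alpha}$. So $R_{x|(\alpha+1)}$ consists of the sets $A$ and $A\triangle W^x_\alpha$ with $A\in R_{x|\alpha}$, and $R_{x|\alpha}$ is an ideal of it. By induction, $R_{x|\alpha}$ is an ideal of $R_x$.

Let $x\in K$. We show that each $h_t$ is constant on some $U(x,A)$. For $t\subset x$ this follows from (1). Otherwise let $\alpha=\Delta(t,x)$ and
$$A=\{\beta\in W^t_\alpha:\ c_t(\beta)\ne c_t(\alpha)\}\in R_t.$$
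This set is contained in $W^t_\alpha$, so it belongs to $R_{t|(\alpha+1)}$. It omits $\alpha$, so it belongs to $R_{t|\alpha}=R_{x|\alpha}$. If $y\in U(x,A\cup W^x_\alpha)$, then (1) gives $\Delta(t,y)\in W^t_\alpha\setminus A$, whence $h_t(y)=c_t(\alpha)$. This proves the assertion on bases.

Finally, given an ultrafilter on $K$, define $x(\alpha)$ recursively as the limit of $h_{x|\alpha}$ along it. By (1), the ultrafilter converges to $x$. □

For a summable function $\lambda:\omega_1\to[0,+\infty[$ we write $\lambda(A)=\sum_{\alpha\in A}\lambda(\alpha)$. Let $\Lambda$ be the set of such functions with finite support and rational values, and let
$$N(A,\varepsilon)=\{\lambda\in\Lambda:\ \lambda(A)<\varepsilon,\ \max_\alpha\lambda(\alpha)<\varepsilon\}.$$
We consider three conditions on a coherent colouring.

**(K1)** For each $x\in K$, every infinite subset of $\omega_1$ has infinite intersection with some $W^x_\alpha$.

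**(K2)** For each $x\in K$, every uncountable subset of $\omega_1$ has a countable subset contained in no member of $R_x$.

**(K3)** Let $z_i\in K$ and $\lambda_i^d\in\Lambda$ be given for $i,d\in\mathbb N$. For $r\ge1$ and $\mathbf A=(A_0,\dots,A_r)$ with $A_i\in R_{z_i}$, put
$$D(r,\mathbf A)=\{d\in\mathbb N:\ \lambda^d_i\in N(A_i,1/r)\text{ for all }i\le r\}.$$
If none of these sets is empty, some sequence $(d_n)$ lies eventually in each of them.

The bound on $\max\lambda$ in the definition of $N(A,\varepsilon)$ is essential. Averaging will provide it in Section 3, and it will make (K3) compatible with (K1) in Section 4.

**Proposition 4** *Under (K1), every convergent sequence in $K$ is eventually constant. Under (K2), $K$ is countably tight.*

Proof. If $y_n\to x$ and $y_n\ne x$ for all $n$, the ordinals $\Delta(x,y_n)$ form an infinite set which meets every $W^x_\alpha$ in a finite set. This contradicts (K1).

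A point $x\notin S$ is in the closure of $S$ iff $\{\Delta(x,y):y\in S\}$ is contained in no member of $R_x$. Under (K2), this property passes to a countable subset of $S$. □

## 3 Approximation of measures

In this section a coherent colouring is fixed. Let $M\subset C(K)^*$ be the compact set of positive Radon measures of mass at most $1$. Its topology is that of pointwise convergence on clopen sets.

We begin with a regularity property of a kind known for spaces built by minimal extensions; compare [3, 5].

**Proposition 5** *If $\rho\in M$ vanishes on points, there is a countable algebra $\mathcal H$ of clopen sets such that $\rho(U)=\sup\{\rho(H):H\in\mathcal H,\ H\subset U\}$ for every clopen $U$.*

Proof. For a node $t$ let
$$[t]=\{y\in K:t\subset y\}=\bigcap_{\alpha<|t|}\{h_{t|\alpha}=t(\alpha)\}.$$
Observe that $h_s$ is constant on $[t]$ unless $t\subset s$.

For each $n$, cover $K$ by finitely many clopen sets of measure less than $1/n$. Altogether these sets are determined by countably many functions $h_s$. If $t$ is longer than all these nodes $s$, then $\rho([t])=0$. Distinct nodes of equal length give disjoint sets $[t]$, so $T_\rho=\{t:\rho([t])>0\}$ is countable. Let $\mathcal H$ be generated by the sets $\{h_t=1\}$, $t\in T_\rho$.

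For $y\in K$ let $t_y$ be its shortest initial segment outside $T_\rho$. Then $[t_y]$ is null and is an intersection of members of $\mathcal H$. Let $U$ be a clopen set, determined by $h_{s_1},\dots,h_{s_m}$. Each $s_j$ extends at most one node of the form $t_y$. So for almost every $y\in U$ we have $[t_y]\subset U$, and compactness gives $H\in\mathcal H$ with $y\in H\subset U$. As $\mathcal H$ is a countable algebra, the result follows. □

We can now describe the neighbourhoods of an arbitrary measure.

**Proposition 6** *Let $\mu\in M$. There are points $x_i\in K$, neighbourhoods $O_k$ of $\mu$, and nonnegative functions $\lambda_{i,k}[\nu]$ on $\omega_1$ of sum at most $1$ (for $i,k\ge1$ and $\nu\in M$) such that:*

*(a) $\lambda_{i,k}[\mu](\omega_1)<1/k$;*

*(b) $\nu\mapsto\lambda_{i,k}[\nu](A)$ is continuous for each $A\in R_{x_i}$;*

*(c) for each neighbourhood $O$ of $\mu$ there are $r$ and sets $A_i\in R_{x_i}$, $1\le i\le r$, such that $\nu\in O$ whenever $k\ge r$, $\nu\in O_k$ and $\lambda_{i,k}[\nu](A_i)\le1/r$ for $1\le i\le r$.*

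Proof. Let $(x_i)$ be a sequence of distinct points which includes all atoms of $\mu$. Apply Proposition 5 to the atomless part of $\mu$, and list the resulting algebra as $H_1=K,H_2,\dots$. Put
$$\tau_i\nu(\alpha)=\nu\{y:\Delta(x_i,y)=\alpha\}\qquad(\alpha<\omega_1).$$
Choose $A_{i,k}\in R_{x_i}$ with $\tau_i\mu(\omega_1\setminus A_{i,k})<1/k$, and let $U_{i,k}=U(x_i,A_{i,k})$. By enlarging the $A_{i,k}$ we arrange that $U_{1,k},\dots,U_{k,k}$ are pairwise disjoint, and that $U_{i,k}$ misses $H_j$ whenever $j\le k$ and $x_i\notin H_j$.

Let $O_k$ consist of the measures which differ from $\mu$ by less than $1/k$ on each of $H_1,\dots,H_k,U_{1,k},\dots,U_{k,k}$. Let $\lambda_{i,k}[\nu]$ vanish on $A_{i,k}$ and equal $\tau_i\nu$ elsewhere. Then (a) holds. So does (b), because
$$\lambda_{i,k}[\nu](A)=\nu\big(U_{i,k}\setminus U(x_i,A)\big)\qquad(A\in R_{x_i}).$$

The neighbourhoods satisfying (c) are stable under finite intersections, and $\nu(K)<\mu(K)+1/k$ on $O_k$. By passing to complements, it therefore suffices to treat $O=\{\nu:\nu(U)>\mu(U)-\varepsilon\}$ with $U$ clopen. Choose $H_j\subset U$ and a finite set $I$ of indices with $x_i\in U\setminus H_j$ such that
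$$\mu(H_j)+\sum_{i\in I}\mu\{x_i\}>\mu(U)-\varepsilon/2.$$
For $i\in I$ choose $A_i$ with $U(x_i,A_i)\subset U$; the other $A_i$ may be empty. Take $r$ larger than $j$ and all members of $I$, with $(2|I|+1)/r<\varepsilon/2$. For $k$ and $\nu$ as in (c), the sets $H_j$ and $U_{i,k}\cap U(x_i,A_i)$, $i\in I$, are disjoint subsets of $U$. Hence
$$\nu(U)\ge\mu(H_j)-\frac1r+\sum_{i\in I}\Big(\mu\{x_i\}-\frac2r\Big)>\mu(U)-\varepsilon.\qquad\square$$

We shall use Malykhin's theorem [11]: a finite product of countably tight compact Hausdorff spaces is countably tight.

**Proposition 7** *Under (K2), $M$ is countably tight.*

Proof. Let $\mu$ be in the closure of $S\subset M$, and keep the notation of the previous proof. Let $S'$ be the union of the closures of the countable subsets of $S$. It is enough to find a countable subset of $S'$ whose closure contains $\mu$.

On any countable family of clopen sets, some member of $S'$ agrees with $\mu$: take a cluster point of a sequence from $S$ which converges to $\mu$ on that family. For $\beta<\omega_1$ choose $\nu_\beta\in S'$ agreeing with $\mu$ on all $H_j$, all $U_{i,k}$, and all $U(x_i,A)$ with $A\in R_{x_i|\beta}$. Then $\nu_\beta$ belongs to every $O_k$. By $(*)$, the functions $\tau_i\nu_\beta$ and $\tau_i\mu$ agree below $\beta$.

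Fix $r$ and put $k=2r$. Choose nonempty finite sets $F_\beta\subset[\beta,\omega_1[$ such that
$$\tau_i\nu_\beta\big([\beta,\omega_1[\,\setminus F_\beta\big)<1/k\qquad(1\le i\le r).$$
Restrict attention to uncountably many $\beta$ for which $F_\beta$ has the same size $n$. Choose $z_\beta\in K^{r\times n}$ so that $\Delta(x_i,z_\beta(i,l))$ is the $l$-th element of $F_\beta$. Members of $R_{x_i}$ are countable, so the point $(x_i)_{i,l}$ is in the closure of the points $z_\beta$.

By Proposition 4 and Malykhin's theorem, countably many indices suffice; call their set $J_r$. Thus for any sets $A_i\in R_{x_i}$ there is $\beta\in J_r$ with $F_\beta\cap A_i=\emptyset$ for $1\le i\le r$. For this $\beta$ we have $\lambda_{i,k}[\nu_\beta](A_i)<2/k=1/r$. By (c), $\mu$ is in the closure of $\{\nu_\beta:\beta\in\bigcup_rJ_r\}$. □

A sequence $(\nu_n)$ *converges statistically* to $\mu$ if, for each neighbourhood $O$ of $\mu$, the set $\{n:\nu_n\notin O\}$ has asymptotic density zero. For a bounded sequence in a dual space, this implies that the arithmetic means converge to $\mu$.

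**Proposition 8** *Assume (K2) and (K3). Every point in the closure of a bounded set $S\subset C(K)^*$ is the statistical limit of a sequence from $S$.*

Proof. The map $(\nu,\nu')\mapsto\nu-\nu'$ is continuous on the compact space $M^2$, and its range contains the unit ball. So it suffices to prove the assertion for a set $S\subset M^2$ and a point $\mu$ of its closure. By Proposition 7 and Malykhin's theorem, we may assume that $S$ is countable.

Apply Proposition 6 to both coordinates of $\mu$. Interlacing the two lists indexed by $i$, and taking products of the neighbourhoods, we obtain data satisfying (a), (b), (c) on $M^2$.

Let $D$ be the countable set of all lists $d=(\nu_1,\dots,\nu_k)$ with $k\ge1$ and $\nu_1,\dots,\nu_k\in S\cap O_k$. For such a list and $i\ge1$ put
$$\sigma^d_i=\frac1k\sum_{l=1}^k\lambda_{i,k}[\nu_l].$$
Choose $\lambda^d_i\in\Lambda$ with $\lambda_i^d\le\sigma^d_i$ and $(\sigma^d_i-\lambda^d_i)(\omega_1)<1/k$. To record the length of the list, also put $x_0=x_1$ and $\lambda^d_0=k^{-1}\mathbf 1_{\{0\}}$.

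We check the hypothesis of (K3), with $z_i=x_i$ and with $D$ as index set. Let $r$ and $A_0,\dots,A_r$ be given, and put $k=2r$. By (a) and (b), we can choose $\nu_1,\dots,\nu_k\in S\cap O_k$ successively so that
$$\lambda_{i,k}[\nu_l](B_{i,l})<1/k\qquad(1\le i\le r).$$
Here $B_{i,l}\in R_{x_i}$ is chosen to contain $A_i$ and the finitely many $\alpha$ such that $\lambda_{i,k}[\nu_{l'}](\alpha)\ge1/k$ for some $l'<l$. For given $i$ and $\alpha$, at most one $l$ then satisfies $\lambda_{i,k}[\nu_l](\alpha)\ge1/k$. So the resulting list $d$ satisfies
$$\sigma_i^d(A_i)<1/k,\qquad \sigma^d_i(\alpha)<2/k\quad\text{for all }\alpha.$$
Hence $\lambda^d_i\in N(A_i,1/r)$ for $1\le i\le r$, and this is clear for $i=0$.

By (K3) there are lists $d_n$, of lengths $k_n\to\infty$, such that $\sigma_i^{d_n}(A)\to0$ for all $i\ge1$ and $A\in R_{x_i}$. Let $O$ be a neighbourhood of $\mu$, with $r$ and $A_i$ as in (c). When $k_n\ge r$, Markov's inequality bounds the proportion of entries of $d_n$ outside $O$ by
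$$r\sum_{i=1}^r\sigma^{d_n}_i(A_i),$$
which tends to $0$.

Now write the lists one after another, repeating $d_n$ exactly $nk_{n+1}$ times. An initial segment of the resulting sequence consists of complete lists and a remainder whose relative length tends to $0$. So this sequence converges statistically to $\mu$. □

## 4 Generic colourings

We now force a coherent colouring satisfying (K1)–(K3). Start from a model of the generalized continuum hypothesis. We define a finite support iteration of length $\omega_2$, with intermediate models $\mathbf V_\xi$.

At stage $\xi$, the colours have been defined on a set $T_\xi\in\mathbf V_\xi$ of nodes which is closed under initial segments. We put $T_0=\emptyset$ and take unions at limit stages. A branch is *complete at* $\xi$ if all its proper initial segments are in $T_\xi$. There are two kinds of nontrivial steps.

*Colouring a node.* Let $t\in\mathbf V_\xi$ be a node outside $T_\xi$ whose proper initial segments are in $T_\xi$. The countable poset $\mathbb C_t$ consists of the functions $p:A\to\{0,1\}$ with $A\in R_t$ and $p^{-1}(1)\in R_t$, ordered by extension. We let $c_t$ be the union of the generic filter and put $T_{\xi+1}=T_\xi\cup\{t\}$. By density, $c_t$ is defined on all of $|t|$ and satisfies the coherence requirement.

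*Adding a sequence.* Let $(z_i,\lambda_i^d)_{i,d}\in\mathbf V_\xi$ satisfy the hypothesis of (K3), with every $z_i$ complete at $\xi$. The poset $\mathbb M$ consists of the triples $(s,r,\mathbf A)$, where $s$ is a finite sequence in $\mathbb N$, called the stem, and $r,\mathbf A$ are as in (K3). A stronger condition may increase $r$, enlarge the sets $A_i$, and append to $s$ elements of $D(r,\mathbf A)$. This poset is $\sigma$-centred and has size at most $\aleph_1$. Its generic sequence satisfies the conclusion of (K3).

Nodes and instances of (K3) are coded by subsets of $\omega_1$, so each of them appears in an intermediate model. By the usual bookkeeping of $\aleph_2$ names [9], each is proposed at cofinally many stages. We perform the corresponding step when its requirements are met, and force trivially otherwise.

By induction on length, every node of the final model is eventually coloured. Every branch is therefore complete at some stage below $\omega_2$. Thus the final colouring is coherent and satisfies (K3).

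A poset has *Knaster's property* if every uncountable family of conditions has an uncountable pairwise compatible subfamily. We use the following standard facts on finite support iterations of $\sigma$-centred posets [9, 10].

**(F1)** The final model is an extension of each $\mathbf V_\xi$ by a poset with Knaster's property. In particular, cofinalities are preserved and the square of this poset has no uncountable antichain.

**(F2)** If $\operatorname{cf}\xi=\omega_1$, every subset in $\mathbf V_\xi$ of a countable ground model set belongs to some $\mathbf V_\eta$, $\eta<\xi$.

**(F3)** Suppose that $\operatorname{cf}\xi=\omega$, or that $\xi$ is a successor and the last poset used is countable. If $\eta<\xi$, every uncountable set in $\mathbf V_\xi$ of elements of $\mathbf V_\eta$ has an uncountable subset in some $\mathbf V_\zeta$, $\eta\le\zeta<\xi$.

For a branch $x$ of the final model, let $\gamma(x)$ be the first stage at which it is complete.

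**Proposition 9** *The ordinal $\gamma(x)$ has cofinality $\omega_1$, and $x\in\mathbf V_{\gamma(x)}$.*

Proof. The stage at which $x|\alpha$ is coloured increases strictly with $\alpha$. This proves the first assertion.

Work in $\mathbf V_{\gamma(x)}$, which contains all proper initial segments of $x$. Suppose that a condition forces $\dot x$ to be a new branch with old proper initial segments. For each $\alpha$ choose extensions $p_\alpha,q_\alpha$ which force the same value of $\dot x|\alpha$ and opposite values of $\dot x(\beta_\alpha)$ for some $\beta_\alpha\ge\alpha$. The pairs $(p_\alpha,q_\alpha)$ and $(p_{\alpha'},q_{\alpha'})$ are incompatible when $\alpha'>\beta_\alpha$. This contradicts (F1). □

**Proposition 10** *The final colouring satisfies (K2).*

Proof. Fix $x$, put $\gamma=\gamma(x)$, and let $\gamma_\alpha$ be the stage at which $x|\alpha$ is coloured.

First let $Y\in\mathbf V_\gamma$ be an uncountable subset of $\omega_1$, and fix a name for it. For each $\beta$, a countable maximal antichain decides whether $\beta\in Y$, and its supports are bounded below $\gamma$. Closing off, we find a limit ordinal $\delta<\omega_1$ such that $Y\cap\delta$ is cofinal in $\delta$ and belongs to $\mathbf V_{\gamma_\delta}$.

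We show by induction on $\alpha\in[\delta,\omega_1]$ that no member of $R_{x|\alpha}$ contains $Y\cap\delta$. For $\alpha=\delta$ this holds because the members are bounded in $\delta$. Limit steps are clear. For the successor step, let $A\in R_{x|\alpha}$ and $p\in\mathbb C_{x|\alpha}$. Choose $\theta\in Y\cap\delta$ outside $A\cup\operatorname{dom}p$, and extend $p$ to take the value $x(\alpha)$ at $\theta$. By density, $A\cup W^x_\alpha$ does not contain $Y\cap\delta$. So (K2) holds for $x$ in $\mathbf V_\gamma$.

Now suppose that, over $\mathbf V_\gamma$, some condition forces $\dot Y$ to violate (K2) for $x$. For uncountably many $\beta$ there are a set $A_\beta\in R_x$ and a condition $p_\beta$ forcing $\beta\in\dot Y$ and $\dot Y\cap\beta\subset A_\beta$. By (F1), there is an uncountable set $Y'\in\mathbf V_\gamma$ of indices for which these conditions are pairwise compatible. Then $Y'\cap\beta\subset A_\beta$ for all $\beta\in Y'$, contrary to the first part. □

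The main point is (K1): the posets $\mathbb M$ must not add a nontrivial convergent sequence of points. We prove a stronger statement which can be carried through the iteration. It is a covering property in the spirit of hereditarily finally dense sets [7], modified to take the conditions of $\mathbb M$ into account.

Let $\mathbf x=(x_0,\dots,x_m)$ be a tuple of distinct branches. A *box* is a tuple $N=(N(A_i,\varepsilon))_{i\le m}$, with $A_i\in R_{x_i}$ and $\varepsilon>0$ rational. A *packet* is a tuple $E=(E_i)_{i\le m}$ of finite subsets of $\Lambda$. Inclusions are understood coordinatewise. A packet is *below* $\delta$ if all its functions are supported in $\delta$.

**Proposition 11** *Let $\xi<\omega_2$ and let the distinct branches $x_0,\dots,x_m$ be complete at $\xi$. The following holds in $\mathbf V_\xi$.*

*Let $\delta<\omega_1$, let $S\subset\omega_1$ be uncountable, and let $(N_\alpha)_{\alpha\in S}$ be boxes. There are a box $N$ and a set $A\in R_{x_0}$ such that, for every packet $E\subset N$ below $\delta$ and every $\theta\in\delta\setminus A$,*
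$$E\subset N_\alpha\quad\text{and}\quad\theta\in W^{x_0}_\alpha\qquad\text{for some }\alpha\in S.\tag{2}$$

Proof. We argue by induction on $\xi$, for all tuples at once. No branch is complete at $0$.

*Case 1: $\xi$ is as in (F3).* By Proposition 9, the tuple is complete at an earlier stage. Some uncountable subfamily of $(N_\alpha)_{\alpha\in S}$ belongs to an earlier model in which the tuple is complete. The box and the set obtained there also work for the whole family.

*Case 2: $\xi=\eta+1$, and the poset used at $\eta$ is $\mathbb M$, associated with $(z_i,\lambda^d_i)_{i,d}$.* The tuple is complete at $\eta$. Work in $\mathbf V_\eta$, and let $p$ force that $(\dot N_\alpha)_{\alpha\in\dot S}$ is an uncountable family of boxes. We find an extension of $p$ which forces the conclusion.

There are an uncountable set $S_0$, boxes $N_\alpha$, and conditions
$$p_\alpha=(s,r,\mathbf A^\alpha)\le p\qquad(\alpha\in S_0),$$
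with $s$ and $r$ fixed, such that $p_\alpha$ forces $\alpha\in\dot S$ and $\dot N_\alpha=N_\alpha$. Extend $\mathbf x$ to a tuple $\mathbf x'$ by appending, without repetition, those of $z_0,\dots,z_r$ which do not occur in it. Choose a countable ordinal $\delta'\ge\delta$ containing the supports of all $\lambda_i^d$.

For $\alpha\in S_0$ choose a box $N'_\alpha$ for $\mathbf x'$ whose restriction to $\mathbf x$ is contained in $N_\alpha$, and whose coordinate at $z_i$ is contained in $N(A_i^\alpha,1/r)$ for each $i\le r$. The induction hypothesis, applied to $\delta'$ and these boxes, gives $N'$ and $A$. Let $N$ be the restriction of $N'$ to $\mathbf x$.

Strengthening one of the $p_\alpha$, choose $q=(s,r',\mathbf B)\le p$ such that $N(B_i,1/r')$ is contained in the coordinate of $N'$ at $z_i$ for each $i\le r$. We claim that $q$ forces $N$ and $A$ to be as required.

Let $E\subset N$ be below $\delta$, let $\theta\in\delta\setminus A$, and let $q'\le q$. For each entry $d$ which $q'$ appends to $s$ and each $i\le r$, add $\lambda_i^d$ to $E$ in the coordinate of $z_i$. This gives a packet $E'\subset N'$ below $\delta'$. Hence some $\alpha\in S_0$ satisfies $E'\subset N'_\alpha$ and $\theta\in W^{x_0}_\alpha$. All the appended entries then belong to $D(r,\mathbf A^\alpha)$, so $q'$ is compatible with $p_\alpha$. A common extension forces (2), which proves the claim.

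*Case 3: $\operatorname{cf}\xi=\omega_1$.* Suppose that the conclusion fails. Let $\mathcal D$ be the set of pairs $(E,\theta)$, with $E$ below $\delta$ and $\theta<\delta$, for which (2) is false. Then:

(3) for every box $N$ and every $A\in R_{x_0}$, some $(E,\theta)\in\mathcal D$ satisfies $E\subset N$ and $\theta\notin A$.

For $\alpha<\omega_1$ put
$$\mathcal F_\alpha=\{E:\ (E,\theta)\in\mathcal D\text{ for some }\theta\in W^{x_0}_\alpha\}.$$
By (F2), choose $\eta<\xi$ such that $\mathcal D\in\mathbf V_\eta$ and every common initial segment of two different $x_i$ lies in $T_\eta$.

For $\eta\le\zeta\le\xi$, call a box a *$\zeta$-box* if each $A_i$ is in the ring generated by the sets $W^{x_i}_\alpha$ with $x_i|\alpha\in T_\zeta$. Each $\zeta$-box belongs to $\mathbf V_\zeta$. Call a family of packets *$\zeta$-large* if every $\zeta$-box contains a member of the family.

For $\alpha\in S$, the box $N_\alpha$ shows that $\mathcal F_\alpha$ is not $\xi$-large. We reach a contradiction by proving that $\mathcal F_\alpha$ is $\xi$-large for all but countably many $\alpha$.

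*Step 1: a $\zeta$-large family $\mathcal F\in\mathbf V_\zeta$ is $\xi$-large.* Largeness passes to limit stages, since a box involves finitely many nodes. So it suffices to pass from $\zeta$ to $\zeta+1$ when a node $t=x_j|\alpha$ is coloured at $\zeta$. The index $j$ is unique by the choice of $\eta$. Put $e=x_j(\alpha)$ and $W=W^{x_j}_\alpha$.

Every $(\zeta+1)$-box contains a box $N^+$ obtained from a $\zeta$-box $(N(A_i,\varepsilon))_i$ by replacing $A_j$ with $A_j\cup W$. Given $p\in\mathbb C_t$, let $N^p$ be the $\zeta$-box obtained instead by replacing $A_j$ with $A_j\cup\operatorname{dom}p$, and $\varepsilon$ with $\varepsilon/3$.

Choose $E\in\mathcal F$ with $E\subset N^p$. Let $F$ be the finite set of ordinals below $\alpha$ which lie in the support of a member of $E_j$. Extend $p$ to a condition $p'$ whose domain contains $F$, giving all new points the value $e$. If $p'\subset c_t$, then for $\lambda\in E_j$,
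$$\lambda(A_j\cup W)\le\lambda(A_j\cup\operatorname{dom}p)+\lambda(\alpha)<2\varepsilon/3.\tag{4}$$
So $E\subset N^+$. The conditions $p'$ obtainable in this way form a dense set in $\mathbf V_\zeta$, which proves Step 1.

*Step 2: the case where $x_0$ is not complete at $\eta$.* For all but countably many $\alpha$, we have $\alpha\ge\delta$ and the node $t=x_0|\alpha$ is coloured at a stage $\zeta\in[\eta,\xi[$. For such $\alpha$ we modify the preceding density argument, with $j=0$.

By (3), choose $(E,\theta)\in\mathcal D$ with $E\subset N^p$ and $\theta\notin\operatorname{dom}p$. By $(*)$, choose $B\in R_t$ containing $\theta$ and missing both $\operatorname{dom}p$ and $F\setminus\{\theta\}$. Extend $p$ to a condition $p'$ whose domain contains $F\cup B$, with value $1-e$ on $B$ and value $e$ at the other new points.

If $p'\subset c_t$, then $\theta\in W$, so $E\in\mathcal F_\alpha$. The estimate (4) acquires only the extra term $\lambda(\theta)<\varepsilon/3$, so we still have $E\subset N^+$. Thus $\mathcal F_\alpha$ is $(\zeta+1)$-large. It belongs to $\mathbf V_{\zeta+1}$, so it is $\xi$-large by Step 1.

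*Step 3: the case where $x_0$ is complete at $\eta$.* Let $I$ be the set of $i$ such that $x_i$ is complete at $\eta$. In an $\eta$-box there are only countably many choices for $\varepsilon$ and the sets $A_i$, $i\notin I$. Fix one choice. Let $S_1$ be the set of $\alpha$ for which some $\eta$-box $N^1_\alpha$ with these data contains no member of $\mathcal F_\alpha$. The set $S_1$ belongs to $\mathbf V_\eta$, and we choose the boxes $N^1_\alpha$ there.

Suppose that $S_1$ is uncountable. The induction hypothesis for $(x_i)_{i\in I}$ and the restrictions of the $N^1_\alpha$ gives a box $N$ and a set $A$. By (3) there is $(E,\theta)\in\mathcal D$ such that
$$(E_i)_{i\in I}\subset N,\qquad E_i\subset N(A_i,\varepsilon)\ \ (i\notin I),\qquad\theta\notin A.$$
Some $\alpha\in S_1$ then satisfies $E\subset N^1_\alpha$ and $\theta\in W^{x_0}_\alpha$. So $E\in\mathcal F_\alpha$, contrary to the choice of $N^1_\alpha$.

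Hence $S_1$ is countable for each choice of the data. So $\mathcal F_\alpha$ is $\eta$-large for all but countably many $\alpha$. As $\mathcal F_\alpha\in\mathbf V_\eta$, Step 1 finishes the proof. □

**Corollary 12** *The final colouring satisfies (K1).*

Proof. Suppose that a countably infinite set $Y\subset\delta<\omega_1$ meets every $W^x_\alpha$ in a finite set. Work in a model $\mathbf V_\xi$, $\xi<\omega_2$, which contains $Y$ and in which $x$ is complete. There are a finite set $F$ and an uncountable set $S$ such that $Y\cap W^x_\alpha=F$ for all $\alpha\in S$.

Apply Proposition 11 to the tuple $(x)$ and arbitrary boxes. Taking the empty packet, we obtain $A\in R_x$ with $\delta\setminus A\subset\bigcup_{\alpha\in S}W^x_\alpha$. Hence $Y\subset A\cup F$. But $Y\cap A$ is finite, since finitely many sets $W^x_\alpha$ cover $A$. This is a contradiction. □

## 5 Convex extensions without sequential compactness

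**Theorem 13** *If ZFC is consistent, then it is consistent with ZFC that there is an infinite compact Hausdorff space $K$ such that:*

*(i) every convergent sequence in $K$ is eventually constant;*

*(ii) every point in the weak\* closure of a bounded set $S\subset C(K)^*$ is the statistical limit of a sequence from $S$, and hence the weak\* limit of the arithmetic means of that sequence.*

Proof. Section 4 provides a model with a coherent colouring satisfying (K1), (K2) and (K3). Apply Propositions 3, 4 and 8 in that model. □

We identify $K$ with the compact set of Dirac measures in $C(K)^*$. The sequential process then computes the l.s.c. hull of every convex function on a bounded convex set, while it extends no function on a subset of $K$ to a single new point.

**Corollary 14** *Let $K$ be as in Theorem 13.*

*(i) $C(K)$ has $(\mathcal E)$. Its dual ball is countably tight, but is neither sequentially compact nor sequential.*

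*(ii) For every quasi-convex function $f$ on a nonempty bounded convex set $C\subset C(K)^*$, we have $\widehat f=\overline f$ and $\min\widehat f=\inf_Cf$.*

*(iii) Every sequentially l.s.c. convex function from $C(K)^*$ to $]-\infty,+\infty]$ is l.s.c.*

*(iv) For every nonempty $C\subset K$ and every $f:C\to\mathbb R$, we have $\widehat C=C$ and $\widehat f_{|C}=f$.*

Proof. Property $(\mathcal E)$ and countable tightness follow from Theorem 13(ii). By Theorem 13(i), a sequence of distinct points of $K$ has no convergent subsequence. Its range is therefore sequentially closed. The range is not closed, since a countable compact Hausdorff space is metrizable. This proves (i), and (ii) follows from Proposition 1.

In (iii), each sublevel set meets every closed ball in a closed set, by $(\mathcal E)$. It is therefore closed by the Krein–Šmulian theorem. Finally, (iv) follows from Theorem 13(i). □

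In particular, Question 11(1) of [13] has consistently a negative answer, even for spaces $C(K)$ which have $(\mathcal E)$ and a countably tight dual ball. Also, the convex block subsequences provided by [13, Theorem 3] cannot be replaced in ZFC by ordinary subsequences.

**Theorem 15** *If ZFC is consistent, each of the following statements is independent of ZFC.*

*(i) Every Banach space with $(\mathcal E)$ has a weak\* sequentially compact dual ball.*

*(ii) Every Banach space with $(\mathcal E')$ has a weak\* sequentially compact dual ball.*

Proof. Both statements hold under CH by Proposition 2. Both fail in the model of Theorem 13 by Corollary 14. □

## References

[1] A. Avilés, G. Martínez-Cervantes, J. Rodríguez: *Weak\*-sequential properties of Johnson–Lindenstrauss spaces*, J. Funct. Anal., 2019, Vol. 276, pp. 3051–3066.

[2] L. Barbet: *Convex extensions of convex functions by sequential processes*, Monogr. Semin. Mat. García de Galdeano, 2003, Vol. 27, pp. 105–112.

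[3] P. Borodulin-Nadzieja: *Measures on minimally generated Boolean algebras*, Topology Appl., 2007, Vol. 154, pp. 3107–3124.

[4] E. K. van Douwen: *The integers and topology*, in Handbook of Set-Theoretic Topology, North-Holland, Amsterdam, 1984, pp. 111–167.

[5] M. Džamonja, G. Plebanek: *On Efimov spaces and Radon measures*, Topology Appl., 2007, Vol. 154, pp. 2063–2072.

[6] V. V. Fedorchuk: *Fully closed mappings and the consistency of some theorems of general topology with the axioms of set theory*, Math. USSR Sb., 1976, Vol. 28, pp. 1–26.

[7] I. Juhász: *HFD and HFC type spaces, with applications*, Topology Appl., 2002, Vol. 126, pp. 217–262.

[8] P. Koszmider: *Forcing minimal extensions of Boolean algebras*, Trans. Amer. Math. Soc., 1999, Vol. 351, pp. 3073–3117.

[9] K. Kunen: *Set Theory. An Introduction to Independence Proofs.* North-Holland, Amsterdam, 1980.

[10] K. Kunen, F. D. Tall: *Between Martin's axiom and Souslin's hypothesis*, Fund. Math., 1979, Vol. 102, pp. 173–181.

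[11] V. I. Malykhin: *On tightness and Suslin number in exp X and in a product of spaces*, Soviet Math. Dokl., 1972, Vol. 13, pp. 496–499.

[12] G. Martínez-Cervantes: *Banach spaces with weak\*-sequential dual ball*, Proc. Amer. Math. Soc., 2018, Vol. 146, pp. 1825–1832.

[13] G. Martínez-Cervantes, A. Poveda: *On the property (C) of Corson and other sequential properties of Banach spaces*, arXiv:2303.02122, 2023.

[14] A. Plichko, D. Yost: *Complemented and uncomplemented subspaces of Banach spaces*, Extracta Math., 2000, Vol. 15, pp. 335–371.
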